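\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newdefinition{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\begin{frontmatter}
\title{On multiplicative interlacing for Jordan-Kronecker products of positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kalantarova and Tun\c{c}el conjectured that the smallest eigenvalue of $A\otimes B+B\otimes A$ has a symmetric eigenvector whenever $A,B$ are real positive definite $n$-by-$n$ matrices. This is the first of the interlacing inequalities $\lambda_j\le\beta_j$, where $\lambda_j$ and $\beta_j$ are the $j$th smallest even and odd eigenvalues. We prove the conjecture and determine how far it extends. For $2\le j\le5$ and $n\ge4$, the supremum of $\lambda_j/\beta_j$ over positive definite pairs has exact order $\sqrt n$. If the ratio of the extreme eigenvalues of $A^{-1}B$ is required to be at most $\kappa$, the exact order is $\sqrt{\min\{n,1+\log\kappa\}}$. For every $j\ge6$, the supremum over all positive definite pairs is infinite in each sufficiently large fixed dimension: $n=12$ suffices for $j=6$, and some $n=O(\sqrt j)$ suffices in general. Thus exactly five of these inequalities survive up to a factor that depends only on the dimension.
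\end{abstract}
\end{frontmatter}

\section{Introduction}
The \emph{Jordan-Kronecker product} of real symmetric matrices $A,B$ is
\[
C:=A\otimes B+B\otimes A .
\]
It represents the generalized Lyapunov operator $X\mapsto AXB+BXA$, which arises in matrix equations and in the search directions of semidefinite optimization \cite{TW}. This operator preserves the space $\bS^n$ of symmetric matrices and the space $\bK^n$ of skew-symmetric matrices. Its eigenvalues on $\bS^n$ are called \emph{even}, and those on $\bK^n$ are called \emph{odd}. We list them in \emph{increasing} order,
\[
\lambda_1\le\lambda_2\le\cdots\le\lambda_{n(n+1)/2},\qquad
\beta_1\le\beta_2\le\cdots\le\beta_{n(n-1)/2},
\]
which reverses the convention of \cite{KT}. The odd spectrum \emph{interlaces} the even spectrum if $\lambda_j\le\beta_j\le\lambda_{j+n}$ for all $j$.

Interlacing holds for some classes of pairs and fails in general \cite{KT}. When $A$ and $B$ are positive definite, so is $C$, and a failure of $\lambda_j\le\beta_j$ can be measured by the ratio $\lambda_j/\beta_j$. This work determines, for each $j$, whether the ratio can be bounded in terms of $n$. When it can, we find the order of the best bound.

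We use the following notation. The Euclidean norm of a vector is $|x|$. The Frobenius and spectral norms are $\norm{\cdot}_F$ and $\norm{\cdot}_2$, and $\preceq$ is the positive semidefinite order. For vectors $x,y$, put
\[
x\vee y:=xy^\top+yx^\top,\qquad x\wedge y:=xy^\top-yx^\top .
\]
For positive definite $A,B$, we write $\kappa(A,B)$ for the ratio of the largest to the smallest eigenvalue of $A^{-1}B$.

We identify an $m^2$-by-$m^2$ matrix $\Phi$ with the operator that it induces on $\R^{m\times m}$ through $\vect$. Suppose that $\Phi\succeq0$ preserves $\bS^m$ and $\bK^m$. We list its even and odd eigenvalues in \emph{decreasing} order as $\eps_1(\Phi)\ge\eps_2(\Phi)\ge\cdots$ and $\omega_1(\Phi)\ge\omega_2(\Phi)\ge\cdots$, and continue both lists with zeros. Thus, for a positive definite pair,
\[
\eps_j(C^{-1})=1/\lambda_j,\qquad \omega_j(C^{-1})=1/\beta_j .
\]
We also use the seminorm $\norm{X}_\Phi:=(\vect(X)^\top\Phi\vect(X))^{1/2}$.

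In Section 2, we discuss earlier work, state the main theorem, and relate $C^{-1}$ to sums of Kronecker squares. Section 2.1 contains the upper bounds, and Section 2.2 contains the constructions. Section 3 lists the questions that remain. One lemma from Section 2.1 is proved in Appendix A.

\section{Main Results}
The interlacing problem goes back to conjectures of Tun\c{c}el and Wolkowicz \cite{TW}. Kalantarova and Tun\c{c}el \cite{KT} proved interlacing when $n\le3$ and when one factor has rank at most two. They also gave counterexamples for $n\ge4$, in which the smallest eigenvalue is odd. For positive definite pairs, they conjectured on numerical grounds that $\lambda_1\le\beta_1$ \cite[Conjecture 1 of the arXiv version]{KT}.

Similar questions have been studied for the singular values of Lyapunov operators. Byers and Nash \cite{BN} showed that the smallest singular value of $X\mapsto AX+XA^\top$ is attained at a symmetric matrix when $A$ is stable. Chen and Tian \cite{CT} obtained low-dimensional results and counterexamples for generalized Lyapunov operators. Recently, Kressner and Vandereycken \cite{KV} showed that, for every $n\ge7$, the largest singular value of a Lyapunov operator need not be attained at a symmetric matrix. These works ask whether an extreme vector is symmetric. We ask how large the violation can be, and we ask it for each index.

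\begin{definition}
For $1\le j\le n(n-1)/2$ and $\kappa\in[1,\infty]$, let
\[
K_j(n,\kappa):=\sup\left\{\lambda_j/\beta_j:\ A,B\in\bS^n\text{ positive definite},\ \kappa(A,B)\le\kappa\right\},
\]
and let $K_j(n):=K_j(n,\infty)$.
\end{definition}

The pair $A=B=I$ shows that $K_j(n,\kappa)\ge1$.

\begin{thm}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that the following hold.
\begin{enumerate}
\item[(i)] $K_1(n)=1$ for every $n\ge2$.
\item[(ii)] For $2\le j\le5$, $n\ge4$ and $\kappa\in[1,\infty]$,
\[
c_1\sqrt{\min\{n,1+\log_2\kappa\}}\ \le\ K_j(n,\kappa)\ \le\ c_2\sqrt{\min\{n,1+\log_2\kappa\}} .
\]
\item[(iii)] If $k\ge2$ is an integer, $n\ge5k+2$ and $6\le j\le\binom k2+5$, then $K_j(n)=\infty$.
\end{enumerate}
\end{thm}

\begin{table}[ht]
\centering
\begin{tabular}{l||l|l}
\hline
Index & Dimension & $K_j(n)$\\
\hline\hline
$j=1$ & $n\ge2$ & $1$\\
$2\le j\le5$ & $n\ge4$ & $\Theta(\sqrt n)$\\
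$j=6$ & $n\ge12$ & $\infty$\\
$6\le j\le\binom k2+5$ & $n\ge5k+2$ & $\infty$\\
\hline
\end{tabular}
\caption{The best factor in $\lambda_j\le K\beta_j$ for positive definite pairs}
\end{table}

Part (i) is the conjecture of \cite{KT}. It follows quickly from the classical Perron--Frobenius argument for positive maps (see \cite{EH}), and we claim no novelty for that argument. Our main contribution is parts (ii) and (iii). The upper bound in (ii) is similar in spirit to the Alon--Boppana bound for quantum channels \cite{Hastings}, but it compares two symmetry classes and assumes no normalization. The lower bound in (ii) starts from the mutually unbiased bases of \cite{Ivanovic,WF}. The example in (iii) uses the Gaussian map $f\wedge g\mapsto fg'-f'g$ of a rational curve; see \cite{Wahl}.

Let $\cC(m,N)$ be the set of matrices
\[
\Phi=\sum_{i=1}^N M_i\otimes M_i,\qquad M_i\in\bS^m,\quad M_i\succeq0 .
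\]
The next two lemmas allow us to pass between this class and inverses of Jordan-Kronecker products.

\begin{lemma}\label{lem:discrete}
Let $A,B\in\bS^n$ be positive definite. Then $C^{-1}=\int_0^\infty M_t\otimes M_t\,dt$ for some matrices $M_t\succeq0$. Moreover, there are $N\le\min\{n,1+\log_2\kappa(A,B)\}$ and $\Phi\in\cC(n,N)$ with $C^{-1}\preceq\Phi\preceq4C^{-1}$.
\end{lemma}
\begin{proof}
Write $A=S^{-\top}S^{-1}$ and $B=S^{-\top}DS^{-1}$, where $D=\Diag(d_1,\dots,d_n)$ holds the eigenvalues of $A^{-1}B$. Then
\[
C^{-1}=(S\otimes S)\Diag\Big(\frac1{d_a+d_b}\Big)(S\otimes S)^\top ,
\]
and the integral formula holds with $M_t=Se^{-tD}S^\top$.

Round each $d_a$ down to a number $\hat d_a$ of the form $2^s\min_bd_b$, with $s$ an integer. Let $\delta_1<\dots<\delta_N$ be the distinct rounded values, so that $N$ obeys the stated bound. Put $1/\delta_{N+1}:=0$. Then
\[
\frac1{\max\{\hat d_a,\hat d_b\}}=\sum_{i=1}^N\Big(\frac1{\delta_i}-\frac1{\delta_{i+1}}\Big)\mathbf 1[\hat d_a\le\delta_i]\,\mathbf 1[\hat d_b\le\delta_i],
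\]
and this number lies between $1/(d_a+d_b)$ and $4/(d_a+d_b)$. So we may take $M_i:=(1/\delta_i-1/\delta_{i+1})^{1/2}S\Diag(\mathbf 1[\hat d_a\le\delta_i])_aS^\top$.
\end{proof}

\begin{lemma}\label{lem:realize}
Let $M_1,\dots,M_N\in\bS^m$ be positive semidefinite, and let $a_1,\dots,a_N>0$. Suppose that $n\ge m$ and $n\ge\sum_i\operatorname{rank}M_i$. Put
\[
\Phi:=\sum_{i,i'}w_{ii'}M_i\otimes M_{i'},\qquad w_{ii'}:=\frac{2a_ia_{i'}}{a_i^2+a_{i'}^2}.
\]
Then there is a sequence of positive definite pairs in $\bS^n$, with $\kappa(A,B)\le(\max_ia_i/\min_ia_i)^2$, along which $1/\lambda_j\to\eps_j(\Phi)$ and $1/\beta_j\to\omega_j(\Phi)$ for all indices $j$. If no bound on $\kappa(A,B)$ is required, the same holds for $\Phi=\sum_iM_i\otimes M_i$.
\end{lemma}
\begin{proof}
Write $M_i=S_iS_i^\top$, where $S_i$ has $\operatorname{rank}M_i$ columns. Pad $[S_1\ \cdots\ S_N]$ with zero rows and columns to an $n$-by-$n$ matrix $S$. Let $D$ be diagonal, with entry $a_i$ for each column of $S_i$ and entry $a_1$ for each added column. For small $\eta>0$, the matrix $S_\eta:=S+\eta I$ is invertible. Put
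\[
A:=S_\eta^{-\top}D^{-1}S_\eta^{-1},\qquad B:=\tfrac12S_\eta^{-\top}DS_\eta^{-1}.
\]
Then $A^{-1}B$ is similar to $D^2/2$, and
\[
C^{-1}=(S_\eta\otimes S_\eta)\,2(D^{-1}\otimes D+D\otimes D^{-1})^{-1}(S_\eta\otimes S_\eta)^\top .
\]
As $\eta\to0$, this tends to $\sum w_{ii'}(M_i\oplus0)\otimes(M_{i'}\oplus0)$, whose nonzero even and odd eigenvalues are those of $\Phi$. For the last statement, take $a_i=\tau^i$ and let $\tau\to\infty$.
\end{proof}

\subsection{Cases where interlacing holds up to a factor}
We begin with the smallest eigenvalue.

\begin{lemma}\label{lem:perron}
Let $\Phi$ be a sum or a convergent integral of matrices $M\otimes M$ with $M\succeq0$. Then the largest eigenvalue of $\Phi$ has a positive semidefinite eigenvector.
\end{lemma}
\begin{proof}
The largest eigenvalue has an eigenvector $X$ with $X^\top=\pm X$. Put $R:=(X^\top X)^{1/2}$. Since $X$ is normal, $X=R^{1/2}JR^{1/2}$ for a partial isometry $J$. With $G:=R^{1/2}MR^{1/2}$, the Cauchy--Schwarz inequality gives
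\[
\tr(MXMX^\top)=\tr(GJGJ^\top)\le\tr G^2=\tr(MRMR).
\]
Hence $\norm{R}_\Phi\ge\norm{X}_\Phi$, while $\norm{R}_F=\norm{X}_F$.
\end{proof}

Lemmas \ref{lem:discrete} and \ref{lem:perron} prove Theorem~\ref{thm:main}(i).

For $\Phi\in\cC(m,N)$ and a subspace $H\subseteq\R^m$, define the \emph{compression}
\[
\Phi_H:=\sum_i(V^\top M_iV)\otimes(V^\top M_iV),
\]
where the columns of $V$ are an orthonormal basis of $H$. We have $\norm{Y}_{\Phi_H}=\norm{VYV^\top}_\Phi$, and so $\eps_j(\Phi_H)\le\eps_j(\Phi)$.

The proof of the upper bound in (ii) has two parts. First, a bounded number of directions can be removed so that the \emph{whole} spectrum of what remains is $O(\sqrt N)\,\eps_j(\Phi)$. This holds for every fixed $j$. Second, the removed directions lead to a problem in bounded dimension. Only there is the restriction $j\le5$ used.

\begin{lemma}\label{lem:compress}
Let $\Phi\in\cC(m,N)$ and $j\ge1$. There is a subspace $H$ of codimension at most $j-1$ such that
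\[
\norm{\Phi_H}_2\le j\,2^{4j+1}\sqrt{2N}\,\eps_j(\Phi).
\]
\end{lemma}
\begin{proof}
Put $\eps:=\eps_j(\Phi)$ and $\gamma:=2^{4j+1}\eps$. If $m<j$, take $H=\{0\}$. Assume now that $m\ge j$. The function
\[
p(x):=\Big(\sum_i(x^\top M_ix)^2\Big)^{1/4}=\norm{xx^\top}_\Phi^{1/2}
\]
is a seminorm, because it is the $\ell_4$-norm of the numbers $|M_i^{1/2}x|$.

\emph{Step 1: we find $H$ with $p(x)^4\le\gamma|x|^4$ for all $x\in H$.}
We use a greedy selection of the kind familiar from the theory of $s$-numbers. For $a=1,\dots,j$, let $x_a$ maximize $p$ on the unit sphere of $H_a:=\{x_1,\dots,x_{a-1}\}^\perp$, and put $p_a:=p(x_a)$. Then $p_1\ge\dots\ge p_j$.

By the Hahn--Banach theorem, some linear functional $f$ on $H_a$ satisfies $|f|\le p$ and $f(x_a)=p_a$. Its norm is at most $p_a$, so $f(x)=p_ax_a^\top x$. Hence $p_a|x_a^\top x|\le p(x)$ on $H_a$. For $x=\sum_{a\le j}\xi_ax_a$ and $x^{(a)}:=\sum_{b\ge a}\xi_bx_b$, we obtain
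\[
p_a|\xi_a|\le p(x^{(a)}),\qquad p(x^{(a+1)})\le p(x^{(a)})+p_a|\xi_a|\le2p(x^{(a)}).
\]
Therefore $p_j|x|\le2^jp(x)$ on the span of $x_1,\dots,x_j$.

Let $U_1,\dots,U_{j-1}$ be orthonormal eigenvectors for the $j-1$ largest even eigenvalues. Any $j-1$ homogeneous quadratic equations in $j$ complex unknowns have a nonzero solution. So there is $z=x+\mathrm iy\ne0$, with $x,y$ in the span of $x_1,\dots,x_j$, such that $z^\top U_kz=0$ for all $k<j$. The real and imaginary parts of $zz^\top$ are symmetric and orthogonal to each $U_k$. Thus
\begin{align*}
\eps|z|^4&\ge\norm{\operatorname{Re}zz^\top}_\Phi^2+\norm{\operatorname{Im}zz^\top}_\Phi^2=\sum_i(x^\top M_ix+y^\top M_iy)^2\\
&\ge p(x)^4+p(y)^4\ge2^{-4j-1}p_j^4|z|^4 .
\end{align*}
So $p_j^4\le\gamma$, and we take $H:=H_j$.

\emph{Step 2: we bound $\norm{\Phi_H}_2$.}
Replace $\Phi$ by $\Phi_H$. Let $U_k$ now denote its orthonormal even eigenvectors, with eigenvalues $\eps_k$. Then $\eps_j\le\eps$. For unit $x$ we have $\eps_k(x^\top U_kx)^2\le p(x)^4\le\gamma$, so
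\begin{equation}\label{eq:flat}
\eps_k\norm{U_k}_2^2\le\gamma .
\end{equation}
By Lemma~\ref{lem:perron}, there is $R\succeq0$ with $\norm{R}_F=1$ and $\norm{\Phi}_2=\sum_i\tr G_i^2$, where $G_i:=R^{1/2}M_iR^{1/2}$. Consider the following positive semidefinite operators on symmetric matrices:
\[
L(X):=R^{1/2}XR^{1/2},\qquad\Gamma_i(X):=G_iXG_i,\qquad\Psi:=L\Phi L=\sum_i\Gamma_i .
\]
The eigenvalues of $\Gamma_i$ are the products $g_ag_b$, $a\le b$, of the eigenvalues of $G_i$. Since $\tr(\Gamma_i\Gamma_{i'})\ge0$, we get
\[
\norm{\Psi}_F^2\ge\sum_i\norm{\Gamma_i}_F^2\ge\frac12\sum_i(\tr G_i^2)^2\ge\frac{\norm{\Phi}_2^2}{2N}.
\]
On the other hand,
\[
0\preceq\Psi\preceq\eps L^2+\sum_{k<j}\eps_k\vect(LU_k)\vect(LU_k)^\top .
\]
Here $\norm{L^2}_F\le\norm{R}_F^2=1$ and $\norm{LU_k}_F^2=\tr(RU_kRU_k)\le\norm{U_k}_2^2$. By \eqref{eq:flat}, $\norm{\Psi}_F\le\eps+(j-1)\gamma\le j\gamma$. The two estimates for $\norm{\Psi}_F$ give the result.
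\end{proof}

\begin{lemma}\label{lem:split}
Let $\Phi\in\cC(m,N)$, and let $\mathcal W$ be spanned by orthonormal eigenvectors for its $j$ largest odd eigenvalues. Let $E\subseteq\R^m$ be a subspace and $b\ge0$. Suppose that $\pi:\mathcal W\to\bK^m$ is linear and that, for every $W\in\mathcal W$, the columns of $\pi W$ lie in $E$,
\[
\norm{\pi W}_F\le\norm{W}_F,\qquad\text{and}\qquad\norm{W-\pi W}_\Phi\le b\norm{W}_F .
\]
Then $\omega_j(\Phi)^{1/2}\le b+\omega_j(\Phi_E)^{1/2}$.
\end{lemma}
\begin{proof}
We may assume that $a:=\omega_j(\Phi)^{1/2}-b>0$. Then $\norm{\pi W}_\Phi\ge a\norm{W}_F\ge a\norm{\pi W}_F$. So $\pi$ is injective, and the Courant--Fischer theorem gives $\omega_j(\Phi_E)\ge a^2$.
\end{proof}

\begin{lemma}\label{lem:bounded}
For every $m$, there is a constant $K(m)$ such that $\omega_j(\Phi)\le K(m)\,\eps_j(\Phi)$ for all $j\le5$, all $N$ and all $\Phi\in\cC(m,N)$.
\end{lemma}

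The proof of Lemma~\ref{lem:bounded} is in Appendix A.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(ii)]
Take $\Phi$ and $N$ from Lemma~\ref{lem:discrete}, and $H$ from Lemma~\ref{lem:compress}. Let $P$ be the orthogonal projector onto $H$, and put $\pi W:=W-PWP$. Each $\pi W$ has rank at most $2(j-1)$. So, as $W$ ranges over the $j$-dimensional space $\mathcal W$ of Lemma~\ref{lem:split}, the columns of $\pi W$ lie in a subspace $E$ of dimension at most $2j(j-1)\le40$.

Apply Lemma~\ref{lem:split} with $b=\norm{\Phi_H}_2^{1/2}$, and then Lemmas \ref{lem:compress} and \ref{lem:bounded}. This gives
\[
\omega_j(\Phi)\le2\norm{\Phi_H}_2+2\omega_j(\Phi_E)\le2\Big(j\,2^{4j+1}\sqrt{2N}+\max_{m\le40}K(m)\Big)\eps_j(\Phi).
\]
Finally, $1/\beta_j\le\omega_j(\Phi)$ and $\eps_j(\Phi)\le4/\lambda_j$.
\end{proof}

\subsection{Cases where interlacing fails}
Our first construction puts any prescribed number of odd eigenvalues far below the second even eigenvalue. In particular, for no fixed $k$ is there a dimension-free bound on $\lambda_2/\beta_k$.

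\begin{proposition}\label{prop:sqrt}
Let $p\ge5$ be a prime, $1\le k\le p$ and $n\ge kp^2$. There are positive definite $A,B\in\bS^n$ with
\[
\kappa(A,B)\le16^{kp^2}\qquad\text{and}\qquad\lambda_2\ge\frac{p}{30k}\,\beta_k .
\]
\end{proposition}
\begin{proof}
Let $\zeta:=e^{2\pi\mathrm i/p}$, let $q$ generate the multiplicative group of $\F_p$, and put $L:=\lceil(p-1)/4\rceil$. Then $p/5\le L\le p/2$, and $q^{4h}\ne1$ for $0<|h|<L$.

For $b,x\in\F_p$, let $P_{b,x}$ be the orthogonal projector onto the vector $p^{-1/2}(\zeta^{bt^2+xt})_{t\in\F_p}\in\mathbb C^p$. Define the real matrices
\[
Q_{b,x}:=\begin{bmatrix}\operatorname{Re}P_{b,x}&-\operatorname{Im}P_{b,x}\\ \operatorname{Im}P_{b,x}&\operatorname{Re}P_{b,x}\end{bmatrix},\qquad
J:=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
\]
Each $Q_{b,x}$ is an orthogonal projector of rank two that commutes with $J$. For each $b$, we have $\sum_xQ_{b,x}=I$.

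\emph{Step 1: two spectral estimates.} Put
\[
\Psi_h:=\sum_{b,x\in\F_p}Q_{b,x}\otimes Q_{b+h,\,q^hx}.
\]
We claim that
\begin{equation}\label{eq:psi}
\begin{aligned}
&\norm{\Psi_h}_2\le2&&\text{for }0<|h|<L,\\
&\norm{X}_{\Psi_0}^2\le2\norm{X}_F^2&&\text{for }X\in\bS^{2p}\text{ with }\tr X=0 .
\end{aligned}
\end{equation}
(The second estimate reflects the known $2$-design property of these bases \cite{KR}. The first will let us keep $\log\kappa(A,B)$ proportional to the number of projectors.)

A single unitary matrix transforms every $Q_{b,x}$ into $P_{b,x}\oplus\overline{P_{b,x}}$. So $\Psi_h$ is unitarily similar to the direct sum of
\[
\Psi_h^+:=\sum_{b,x}P_{b,x}\otimes P_{b+h,q^hx},\qquad\Psi_h^-:=\sum_{b,x}P_{b,x}\otimes\overline{P_{b+h,q^hx}}
\]
and their complex conjugates. Summing the characters over $b$ and $x$ shows that the entry of $\Psi_h^\pm$ in position $((t,u),(t',u'))$ is
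\[
\zeta^{\pm h(u^2-u'^2)}\,\mathbf 1[F_\pm(t,u)=F_\pm(t',u')],\qquad F_\pm(t,u):=(t^2\pm u^2,\ t\pm q^hu).
\]
Hence the nonzero eigenvalues of $\Psi_h^\pm$ are the sizes of the nonempty fibers of $F_\pm$. The fiber over $(c',c)$ corresponds to the solutions $u$ of
\[
(q^{2h}\pm1)u^2\mp2cq^hu+c^2=c' .
\]
For $|h|<L$ there are at most two solutions, with one exception: if $h=0$, the sign is $-$, and $c=c'=0$, there are $p$. This proves the first estimate. It also shows that $\Psi_0$ has only two eigenvalues larger than $2$. Since $\Psi_0(I)=pI$ and $\Psi_0(J)=pJ$, and traceless symmetric matrices are orthogonal to $I$ and $J$, the second estimate follows.

\emph{Step 2: the construction.} Let $Z$ be the cyclic shift of order $p$, and put $O_l:=I\oplus Z^l$ for $0\le l<k$. The skew-symmetric matrices $J_l:=O_lJO_l^\top$ have disjoint supports, so they are mutually orthogonal. For each triple $i=(l,x,b)$ of integers with $0\le l<k$, $0\le x<p$ and $1\le b\le L$, define
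\[
M_i:=O_lQ_{b,\,q^bx}O_l^\top,\qquad s_i:=p(lp+x)+b,\qquad a_i:=4^{s_i}.
\]
Let $\Phi=\sum w_{ii'}M_i\otimes M_{i'}$ be as in Lemma~\ref{lem:realize}. All of its terms are positive semidefinite, $w_{ii}=1$, and $w_{ii'}\le2\cdot4^{-|s_i-s_{i'}|}$. The ranks of the $M_i$ add up to $2kpL\le kp^2$. The $s_i$ are distinct integers in $[1,kp^2]$.

\emph{Step 3: the odd spectrum.} For fixed $l$, the matrix $\sum_{x,b}M_{(l,x,b)}\otimes M_{(l,x,b)}$ is positive semidefinite and has $J_l$ as an eigenvector with eigenvalue $L$. So $\Phi$ dominates $L$ times the orthogonal projector onto the span of $J_0,\dots,J_{k-1}$. Hence $\omega_k(\Phi)\ge L\ge p/5$.

\emph{Step 4: the even spectrum.} Let $X$ be symmetric, with $\tr X=0$ and $\norm{X}_F=1$. Fix $l$ and $h$, and consider the terms with $i=(l,x,b)$ and $i'=(l,x,b+h)$. Up to their weights and conjugation by $O_l\otimes O_l$, they are distinct terms of $\Psi_h$. By \eqref{eq:psi}, the total contribution of all such terms to $\norm{X}_\Phi^2$ is at most
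\[
k\Big(2+2\sum_{h\ne0}2\cdot4^{-|h|}\Big)=\frac{14k}3 .
\]
All remaining terms have $|s_i-s_{i'}|\ge p-L+1$. They contribute at most
\[
kpL\cdot2\sum_{d\ge p-L+1}2\cdot4^{-d}=\frac43kpL\,4^{L-p}\le\frac23kp^22^{-p}\le k .
\]
The traceless matrices have codimension one in $\bS^{2p}$, so $\eps_2(\Phi)\le17k/3$. Therefore $\omega_k(\Phi)>\frac p{30k}\eps_2(\Phi)$, and Lemma~\ref{lem:realize} completes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Put $\mu:=\min\{n,1+\log_2\kappa\}$. If $\mu<2100$, use $K_j(n,\kappa)\ge1$. Otherwise, Bertrand's postulate gives a prime $p\ge5$ with $\frac12\sqrt{\mu/21}\le p\le\sqrt{\mu/21}$. Then $n\ge5p^2$ and $\kappa\ge16^{5p^2}$. For $2\le j\le5$, Proposition~\ref{prop:sqrt} with $k=5$ gives
\[
K_j(n,\kappa)\ge\frac{\lambda_2}{\beta_5}\ge\frac p{150}\ge\frac{\sqrt{\mu/21}}{300}.\qedhere
\]
\end{proof}

Our second construction shows that Lemma~\ref{lem:bounded} fails at $j=6$. It uses the points and tangent vectors of a curve whose coordinates satisfy many quadratic relations. These relations reduce the number of large even eigenvalues, and they have no skew-symmetric counterpart.

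\begin{proposition}\label{prop:curve}
Let $k\ge2$. There are matrices $\Phi_\theta\in\cC(k+3,2k+2)$, $\theta\ge1$, in which every $M_i$ has rank at most two, such that, as $\theta\to\infty$,
\[
\eps_{k+4}(\Phi_\theta)=O(1)\qquad\text{and}\qquad\omega_{2k+2}(\Phi_\theta)=\Omega(\theta^2).
\]
\end{proposition}
\begin{proof}
Label the coordinates of $\R^{k+3}$ by $a,b,c,1,\dots,k$. Define
\[
\varphi(t):=\Big(1,\ t,\ t^2,\ \frac1{t-1},\ \dots,\ \frac1{t-k}\Big)^\top,\qquad\Delta:=\Diag(\theta^4,\theta^2,\theta^{-2},1,\dots,1).
\]
For $i=1,\dots,2k+2$, put $t_i:=-i$ and
\[
M_i:=\Delta\big(\varphi(t_i)\varphi(t_i)^\top+\theta^{-2}\varphi'(t_i)\varphi'(t_i)^\top\big)\Delta .
\]
Let $\Phi_\theta:=\sum_iM_i\otimes M_i$. If $X^\top=\pm X$ and $Y:=\Delta X\Delta$, then
\begin{equation}\label{eq:curve}
\norm{X}_{\Phi_\theta}^2=\sum_i\Big[(\varphi^\top Y\varphi)^2+2\theta^{-2}(\varphi^\top Y\varphi')^2+\theta^{-4}(\varphi'^\top Y\varphi')^2\Big](t_i).
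\end{equation}
Call the $2k+4$ unordered positions
\[
aa,\quad bb,\quad ab,\quad ac,\quad al,\quad bl\qquad(1\le l\le k)
\]
\emph{heavy}. Passing from $X$ to $Y$ multiplies each heavy entry by at least $\theta^2$ and every other entry by at most $1$. At the positions $ac$ and $bl$, the factor is exactly $\theta^2$.

\emph{The even spectrum.} The $k+1$ quadratic forms
\[
\xi_b^2-\xi_a\xi_c,\qquad\xi_b\xi_l-l\,\xi_a\xi_l-\xi_a^2\quad(1\le l\le k)
\]
are linearly independent, involve only heavy positions, and vanish at $\xi=\varphi(t)$. Let $\mathcal Q$ be the span of their symmetric matrices. For $Q\in\mathcal Q$, we have $\varphi^\top Q\varphi\equiv0$, and differentiation gives $\varphi^\top Q\varphi'\equiv0$.

Consider the symmetric matrices $X$ for which the heavy part $Q$ of $Y$ lies in $\mathcal Q$. They form a subspace of codimension $(2k+4)-(k+1)=k+3$. An element of $\mathcal Q$ is determined by its entries at $ac$ and $bl$. So, on this subspace,
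\[
\norm{Q}_F=O(\theta^2\norm{X}_F),\qquad\norm{Y-Q}_F\le\norm{X}_F .
\]
Only the last term of \eqref{eq:curve} depends on $Q$. Hence $\norm{X}_{\Phi_\theta}=O(\norm{X}_F)$ on this subspace, and $\eps_{k+4}(\Phi_\theta)=O(1)$.

\emph{The odd spectrum.} Let $X$ be skew-symmetric and supported on the $2k+2$ off-diagonal heavy positions $ab,ac,al,bl$. In $\varphi^\top Y\varphi'$, the corresponding entries of $Y$ multiply the functions
\[
1,\qquad2t,\qquad-\frac1{(t-l)^2},\qquad-\frac2{t-l}-\frac l{(t-l)^2}.
\]
These functions are linearly independent. Each linear combination of them is a polynomial of degree at most $2k+1$ divided by $\prod_l(t-l)^2$. So no nontrivial combination vanishes at all $2k+2$ points $t_i$. By \eqref{eq:curve}, there is $\delta>0$, independent of $\theta$, with
\[
\norm{X}_{\Phi_\theta}\ge\delta\theta^{-1}\norm{Y}_F\ge\delta\theta\norm{X}_F .
\]
Thus $\omega_{2k+2}(\Phi_\theta)\ge\delta^2\theta^2$.
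\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Proposition~\ref{prop:curve} and Lemma~\ref{lem:realize} show that $K_j(n)=\infty$ whenever $n\ge4k+4$ and $k+4\le j\le2k+2$. Using smaller values of $k$ as well, we cover all $j$ with $6\le j\le2k+2$.

It remains to treat $j=2k+2+\ell$, where $1\le\ell\le\binom{k-2}2$; note that $2k+2+\binom{k-2}2=\binom k2+5$. Add $k-2$ new coordinates, and let $M_0:=\Diag(\theta^{2^r-\tau})_{r=1}^{k-2}$ be supported on them. The sums $2^r+2^s$ with $r<s$ are distinct, so we can choose $\tau$ such that exactly $\ell$ of them exceed $2\tau$. Then $M_0\otimes M_0$ has $\ell$ odd eigenvalues that tend to infinity, and at most $\ell+k-2$ even eigenvalues that are unbounded.

The ranges of $M_0\otimes M_0$ and $\Phi_\theta$ are orthogonal. Their sum therefore has at least $j$ odd eigenvalues that tend to infinity, and at most $(k+3)+(\ell+k-2)=j-1$ unbounded even eigenvalues. The ranks of all the $M_i$ add up to at most $5k+2$, so Lemma~\ref{lem:realize} applies.
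\end{proof}

\section{Conclusion}
For real positive definite pairs, the inequality $\lambda_1\le\beta_1$ always holds. The next four inequalities $\lambda_j\le\beta_j$ hold up to a factor of order $\sqrt n$, and this order is optimal. For each later index, no factor depending only on $n$ is valid once $n$ is large enough.

Several questions remain. Our constant $c_2$ is not explicit, because Lemma~\ref{lem:bounded} is proved by compactness. We do not know whether $12$ is the smallest $n$ with $K_6(n)=\infty$. We have not determined the growth of $K_j(n,\kappa)$ in $\kappa$ for $j\ge6$. Finally, we have not studied the other half of interlacing, $\beta_j\le\lambda_{j+n}$.

\appendix
\section{}
\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Suppose that the lemma fails for some $m$ and some $j\le5$. After scaling, there is a sequence of matrices $\Phi=\sum_iM_i\otimes M_i$ with
\[
\eps_j(\Phi)\le1,\qquad\omega_j(\Phi)\to\infty .
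\]
By Carath\'eodory's theorem for cones, we may assume that each sum has $m^4$ terms. We suppress the index of the sequence and pass to subsequences freely. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this sequence.

Let $\cI\subseteq\bS^m$ be a subspace of codimension $j-1$ on which $\norm{X}_\Phi\le\norm{X}_F$. Direct expansion gives $\norm{xy^\top}_\Phi^2=\sum_i(x^\top M_ix)(y^\top M_iy)$ and
\begin{equation}\label{eq:product}
\norm{x\wedge y}_\Phi\le\sqrt2\,\norm{xy^\top}_\Phi\le\norm{x\vee y}_\Phi .
\end{equation}

\emph{Step 1: reduction to $j=5$ and $m=4$.}
Let $z_i$ be a unit eigenvector for the largest eigenvalue of $M_i$. If $\delta=\delta(m)>0$ is small enough, the $m^4$ strips $\{x:|x^\top z_i|<\delta\}$ cannot cover the unit sphere. So there is a unit vector $x_0$ with $x_0^\top M_ix_0\ge\delta^2\norm{M_i}_2$ for all $i$.

The subspace $Y:=\{y:x_0\vee y\in\cI\}$ has codimension at most $j-1$. For $y\in Y$ and every $x$, \eqref{eq:product} gives
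\[
\norm{yx^\top}_\Phi=\norm{xy^\top}_\Phi\le\delta^{-1}|x|\,\norm{x_0y^\top}_\Phi\le2\delta^{-1}|x||y| .
\]
Let $P$ be the orthogonal projector onto $E:=Y^\perp$. It follows that $\norm{W-PWP}_\Phi=O(\norm{W}_F)$. Lemma~\ref{lem:split}, with $\pi W:=PWP$, shows that $\omega_j(\Phi_E)\to\infty$. In particular, $\binom{\dim E}2\ge j$. Since $\dim E\le j-1\le4$, this forces $j=5$ and $\dim E=4$.

We replace $\Phi$ by $\Phi_E$ and choose $\cI$ again. Now $m=4$, $\eps_5\le1$, $\omega_5\to\infty$, and $\cI$ has codimension $4$ in $\bS^4$.

\emph{Step 2: notation.}
Write $M_i=\sum_{a=1}^4u_{ia}u_{ia}^\top$, where $u_{i1},\dots,u_{i4}$ are mutually orthogonal. Call the vectors $u_{ia}$ \emph{generators}. There are boundedly many of them, and
\[
\norm{X}_\Phi^2=\sum_{i,a,b}(u_{ia}^\top Xu_{ib})^2 .
\]
We may assume that the length of each generator is either bounded or tends to infinity. Let $\rho g$ be a longest generator, where $|g|=1$ and $\rho>0$. Then $\rho\to\infty$. After orthogonal changes of coordinates, we may assume that $g$ is a fixed vector.

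Call a sequence of matrices $X$ \emph{tame} if $\norm{X}_\Phi=O(1)$. We may assume that a unit eigenvector for $\omega_6$ converges to some $W_\infty\in\bK^4$. The component of a skew-symmetric $W$ orthogonal to that eigenvector has norm at most $\norm{W}_\Phi/\sqrt{\omega_5}$. Hence:
\begin{equation}\label{eq:line}
\text{every limit of a tame sequence in $\bK^4$ is a multiple of $W_\infty$.}
\end{equation}
We will contradict \eqref{eq:line} by finding two linearly independent limits.

\emph{Step 3: tame symmetric sequences.}
Let $\mathcal S_0:=\{X\in\bS^4:Xg=0\}$, so that $\bS^4=\mathcal S_0\oplus\{g\vee w:w\in\R^4\}$. We claim that
\begin{equation}\label{eq:correct}
\begin{gathered}
\text{for every bounded sequence $X\in\mathcal S_0$,}\\
\text{there is $w=o(1)$ such that $X+g\vee w$ is tame.}
\end{gathered}
\end{equation}

Fix a unit vector $x\perp g$. The matrices $x\vee y+c\,gg^\top$ form a five-dimensional space, so one of them lies in $\cI$ and has Frobenius norm $1$. Evaluating its quadratic form at the generator $\rho g$ gives $|c|\rho^2\le1$. All generators have length at most $\rho$, so $c\,gg^\top$ is tame. Hence $x\vee y$ is tame, and $\norm{x\vee y}_F\to1$. We may assume that $y\to y_\infty\ne0$.

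By \eqref{eq:product} and \eqref{eq:line}, $x\wedge y_\infty$ is a multiple of $W_\infty$. If it is nonzero, then $W_\infty$ has rank two and $x$ lies in its column space. So, for all $x$ outside a fixed proper subspace of $g^\perp$, the vector $y_\infty$ is parallel to $x$. For such $x$, the matrix $xx^\top$ is the limit of a tame symmetric sequence.

Choose six such vectors $x$ for which the matrices $xx^\top$ form a basis of $\mathcal S_0$. We obtain six tame sequences that converge to this basis. Their components in $\mathcal S_0$ tend to the basis, and their other components tend to zero. Linear combinations with bounded coefficients now give \eqref{eq:correct}.

Apply \eqref{eq:correct} to $X=I-gg^\top$. For every generator $u$, we get
\[
|u|^2-(g^\top u)^2=o(|u|^2)+O(1).
\]
Thus every unbounded generator satisfies $|g^\top u|/|u|\to1$. By orthogonality, each $M_i$ has at most one unbounded generator.

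\emph{Step 4: the contradiction.}
Put $\sigma:=\min_{|y|=1}\max_{i,a}|y^\top u_{ia}|$. We may assume that $\sigma$ is either bounded or tends to infinity.

\emph{Case 1: $\sigma=O(1)$.}
Choose a unit vector $y$ with $y^\top u=O(1)$ for all generators $u$. Then $y^\top g=O(1/\rho)$. Subtracting $(y^\top g)g$ from $y$ and normalizing preserves these bounds, so we may assume that $y\perp g$.

Let $x$ be a unit vector orthogonal to $g$ and $y$. By \eqref{eq:correct}, $X:=x\vee y+g\vee w$ is tame for some $w=o(1)$. Put
\[
W:=x\wedge y+g\wedge w=X-2(yx^\top+wg^\top).
\]
We show that $W$ is tame. If $u$ is an unbounded generator, then
\[
u^\top Xu=2(x^\top u)(y^\top u)+2(g^\top u)(w^\top u)=O(1).
\]
Since $y^\top u=O(1)$ and $|g^\top u|/|u|\to1$, it follows that $w^\top u=O(1)$. Any other generator $v$ of the same $M_i$ is bounded, so
\[
u^\top Wv=u^\top Xv-2(y^\top u)(x^\top v)-2(w^\top u)(g^\top v)=O(1).
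\]
Also $u^\top Wu=0$, and pairs of bounded generators contribute $O(1)$. So $W$ is tame, and $W=x\wedge y+o(1)$. Two orthogonal choices of $x$ give two linearly independent limits, contrary to \eqref{eq:line}.

\emph{Case 2: $\sigma\to\infty$.}
The generators span $\R^4$. Choose generators $v_1,\dots,v_4$ that maximize $|\det[v_1\ \cdots\ v_4]|$, and let $y_1,\dots,y_4$ be the dual basis. By Cramer's rule, $|y_k^\top u|\le1$ for every generator $u$. Hence $|y_k|\le1/\sigma$.

For $D=\sum_kc_ky_ky_k^\top$, we have $v_k^\top Dv_k=c_k$. Therefore
\[
\max_k|c_k|\le\norm{D}_\Phi=O(\max_k|c_k|),\qquad\norm{D}_F\le4\sigma^{-2}\max_k|c_k| .
\]
Eventually $4\sigma^{-2}<1$, so no nonzero $D$ of this form lies in $\cI$. These matrices thus form a complement of $\cI$ in $\bS^4$.

Put $x:=y_1/|y_1|$, and let $y$ be a unit vector orthogonal to $v_1$ and $x$. Write $x\vee y=X+D$, with $X\in\cI$ and $D$ as above. For every $k$ we have $v_k^\top(x\vee y)v_k=0$, so
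\[
|c_k|=|v_k^\top Xv_k|\le\norm{X}_\Phi\le\norm{X}_F .
\]
It follows that $\norm{X}_F\le2+4\sigma^{-2}\norm{X}_F$. Hence $\norm{X}_F=O(1)$ and $c_k=O(1)$, so $X$ and $D$ are tame. By \eqref{eq:product}, $x\wedge y$ is tame as well. Two orthogonal choices of $y$ give two linearly independent limits, again contrary to \eqref{eq:line}.
\end{proof}

\end{document}
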